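\documentclass[10pt,a4paper,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\col}{\mathbf{col}}
\newcommand{\diag}{\mathbf{diag}}
\newcommand{\rank}{\mathbf{rank}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{\hspace{\fill}$\Diamond$\par\smallskip}

\begin{document}

\title{\LARGE \bf Exact and Approximate Observability/Controllability Indices of a Network with Small Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the cost, in exact arithmetic, of finding how many steps are needed to observe/control a networked dynamic system (NDS). The NDS is well-posed and has $N$ subsystems of dimension at most $m$. A tree decomposition of its topology is given, with at most $\beta$ subsystems per bag. No rank condition is put on a subsystem. All observability/controllability indices are computed deterministically in $\Ot(m^{\omega}(N\beta)^{\omega/2})$ operations, in which $\omega$ is any feasible exponent of matrix multiplication. A lower bound with the matching exponent is proved for algebraic computation trees, already for chains with $m\geq 6$. This barrier disappears when a relative error $\varepsilon$ is tolerated: every index can then be approximated in a total of $\Ot(Nm^{\omega}\beta^{\omega-1}\varepsilon^{4-2\omega})$ operations. Observability/controllability itself is decided exactly in $\Ot(Nm^{\omega}\beta^{\omega-1})$ operations. For a planar topology and fixed $m$ and $\varepsilon$, all these costs are subquadratic. The upper bounds follow from results on the minimal indices of an arbitrary matrix pencil of small treewidth, and they extend to the minimum time for reaching a prescribed state of a discrete time NDS.
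\end{abstract}

\section{Introduction}

Two questions precede the design of an estimator for a networked dynamic system (NDS). One is whether the measurements determine the state. The other is how many measurements this takes. Both are answered by the observability indices, which give the rank of the observability matrix for every horizon. Dually, the controllability indices give the shortest horizon within which every state can be reached, and they classify controllable systems under state feedback \cite{kailath}. The second question gains weight as an NDS grows, since an observable network may need a few samples or as many samples as it has states.

Verification methods whose cost scales with the subsystem number $N$ have been pursued in \cite{zhou15,zz}. In \cite{zz}, Zhou and Zhou compute a Kronecker canonical form (KCF) for each subsystem, and obtain a rank condition for observability that is affine in the subsystem parameters and connections. The subsystem computations have a cost linear in $N$. There remains, however, a rank test on the whole network at each subsystem zero, and at every complex number if some subsystem pencil lacks full normal column rank. Remark 4 of \cite{zz} asks for efficient methods that exploit sparsity in this last stage. The condition also gives no information on the horizon.

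For a lumped model with $n$ states, the indices can be found in $O(n^{3})$ operations by staircase methods \cite{bv88}, and at essentially the cost of a dense matrix product by Krylov methods \cite{kg85,npv24}. For a \emph{constant} matrix, sparsity is exploited by nested dissection \cite{lrt79,ay13}, and the rank is computable in linear time when the treewidth is bounded \cite{fomin18,fht25,solomonik25}. The characteristic polynomial of a tree is computable in nearly linear time \cite{furer14}. The indices are of a different nature. They are the sizes of the singular blocks in a KCF, and are determined neither by the ranks of the pencil at individual points nor by its Smith form. No subquadratic bound for them appears to have been published, even for a chain of subsystems.

In this paper, the exponent of this problem is determined for topologies of bounded treewidth. For subsystems of bounded dimension, all the indices are computed in $\Ot(N^{\omega/2})$ operations, in which $\omega$ is a feasible exponent of matrix multiplication. Conversely, finding the largest index of a chain is shown to cost as much, in exponent, as multiplying two $\sqrt{N}\times\sqrt{N}$ matrices. An exact algebraic method of nearly linear cost can therefore exist only if the exponent of matrix multiplication is two.

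It is then shown that all the indices can be approximated within any fixed factor $1+\varepsilon$ at a nearly linear cost. The same computation decides observability exactly. It also gives an input that reaches a prescribed state within $1+\varepsilon$ times the minimum time. All the algorithms are deterministic, and their dependence on the treewidth is mild enough to make them subquadratic for planar topologies.

The approach carries the subsystem reduction of \cite{zz} to every level of a nested dissection. As in the behavioral theory \cite{willems07}, a subnetwork is described through its boundary. The difficulty is that a subnetwork with a small boundary may have many singular blocks, all visible from outside. The key step, Lemma \ref{lem:compress}, hides all but a few of them by a transformation that changes their sizes only slightly. Several tools are taken from computer algebra. These are Popov approximant bases \cite{jnsv16,jnv20}, kernel computation by increasing approximation orders \cite{sv05,zls12}, cutting polynomials into short pieces \cite{storjohann06}, and reversing an approximant basis to get a unimodular matrix \cite{zl14}. The lower bound combines a network construction with a theorem of Andrews \cite{andrews22}.

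Section II gives the model and some preliminary results. General matrix pencils are treated in Section III, and NDS indices in Section IV. Section V extends the results to minimum time estimation/control. Section VI constructs the NDS that gives the lower bound, and Section VII concludes. Three appendices contain the deferred proofs.

The following notation is used. $\diag\{\cdot\}$ and $\col\{\cdot\}$ denote block diagonal and stacked matrices. $\mathbb{F}$ is a field, and cost means the number of arithmetic operations and zero tests in $\mathbb{F}$. The number $\omega\in[2,3]$ is such that $k\times k$ matrices can be multiplied at cost $O(k^{\omega})$; one may take $\omega<2.376$ \cite{cw90}. The infimum of these numbers over the reals is $\omega_{*}$. The symbol $\Ot$ hides logarithmic factors. A polynomial matrix is of full normal column rank (FNCR) if its columns are independent over $\mathbb{F}(\lambda)$. In that case $g(\cdot)$ is the monic greatest common divisor of its maximal minors, taken as $1$ if there are no columns. $X_{i}$ is the $i$-th row of a matrix $X$.

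\section{NDS Model and Preliminary Results}

The $i$-th subsystem of the NDS $\mathbf{\Sigma}$, $1\leq i\leq N$, is described by
\begin{equation}
\begin{bmatrix} x^{+}(t,i)\\ z(t,i)\\ y(t,i)\end{bmatrix}\!=\!
\begin{bmatrix}
A_{\mathbf{xx}}(i)\!&\!A_{\mathbf{xv}}(i)\!&\!B_{\mathbf{x}}(i)\\
A_{\mathbf{zx}}(i)\!&\!A_{\mathbf{zv}}(i)\!&\!B_{\mathbf{z}}(i)\\
C_{\mathbf{x}}(i)\!&\!C_{\mathbf{v}}(i)\!&\!D(i)
\end{bmatrix}\!\!
\begin{bmatrix} x(t,i)\\ v(t,i)\\ u(t,i)\end{bmatrix}
\label{eq:sub}
\end{equation}
Here $x^{+}$ is the derivative or the forward shift of the state, $u$ and $y$ are the external input and output, and $v$ and $z$ are the internal ones. The stacked internal signals satisfy
\begin{equation}
v(t)=\Phi z(t)
\label{eq:scm}
\end{equation}
in which $\Phi$ is the subsystem connection matrix (SCM), given by its nonzero blocks $\Phi_{ij}$. Subsystem parameters that enter through linear fractional transformations are covered. As shown in \cite{zz}, they can be moved into the diagonal blocks of $\Phi$ by enlarging $v$ and $z$. A system matrix written without the argument $i$ is the block diagonal matrix formed from all subsystems. $M_{\mathbf{u}}$ and $M_{\mathbf{y}}$ are the total numbers of external inputs and outputs.

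The topology of $\mathbf{\Sigma}$ is the undirected graph that joins $i\neq j$ when $\Phi_{ij}$ or $\Phi_{ji}$ is nonzero. A tree decomposition of a graph is a tree of vertex sets, called bags, such that each edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The number of bags is always taken to be at most proportional to the number of vertices. Three assumptions are made.
\begin{itemize}
\item[A1)] $\mathbf{\Sigma}$ is well-posed, that is, $I-\Phi A_{\mathbf{zv}}$ is invertible.
\item[A2)] In each subsystem, the dimensions of $x$, $v$, $z$, $u$ and $y$ add up to at most $m$.
\item[A3)] A tree decomposition of the topology is given, whose bags have at most $\beta\leq N$ elements.
\end{itemize}
For a chain or a tree, $\beta=2$. For a planar topology, a decomposition with $\beta=O(\sqrt{N})$ is found in $O(N\log N)$ steps by recursive use of \cite{lt79}.

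Eliminating $v$ and $z$ gives lumped matrices $A$, $B$ and $C$. They are in general dense and are never formed here. Let $\mathcal{O}_{k}=\col\{CA^{j}|_{j=0}^{k-1}\}$. The observability indices are the nonnegative integers $\mu_{1}\leq\cdots\leq\mu_{M_{\mathbf{y}}}$ satisfying
\begin{equation}
\rank\,\mathcal{O}_{k}=\sum\nolimits_{i}\min\{k,\mu_{i}\},\qquad k=1,2,\ldots
\label{eq:ind}
\end{equation}
The controllability indices are defined in the same way from $(A^{T},B^{T})$.

For a polynomial row vector $c$ and a list $a$ of integer weights, define
\begin{displaymath}
\|c\|_{a}=\max\nolimits_{i}\,(a_{i}+\deg c_{i}),\qquad |c|=1+\deg c
\end{displaymath}
with $\deg 0=-\infty$. A basis matrix $Z$ of a module of row vectors is called $a$-minimal if $\|cZ\|_{a}=\|c\|_{b}$ for all $c$, in which $b_{i}=\|Z_{i}\|_{a}$. Such a basis always exists \cite{forney75,zls12}. When all weights are equal, the row degrees of a minimal basis of the left kernel of a pencil are its left minimal indices. An index $\mu$ corresponds to a $(\mu+1)\times\mu$ block of the KCF. Hence the numbers $\mu+1$ add up to at most the number of rows of the pencil.

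Define the sparse pencil
\begin{equation}
M(\lambda)=\begin{bmatrix}
\lambda I-A_{\mathbf{xx}}&-A_{\mathbf{xv}}&0\\
C_{\mathbf{x}}&C_{\mathbf{v}}&0\\
-A_{\mathbf{zx}}&-A_{\mathbf{zv}}&I\\
0&I&-\Phi
\end{bmatrix}
\label{eq:M}
\end{equation}
The next lemma transfers some classical facts \cite{kailath} to this pencil.

\begin{lemma}
Under A1), $M(\lambda)$ is of FNCR, its left minimal indices are the observability indices, and $g(M)$ is the characteristic polynomial of $A$ on the unobservable subspace. Moreover, let $f$ be a constant row vector. The solutions of $\theta M=[f\;\,0\;\,0]$ with $|\theta|\leq k$ correspond bijectively, through their second block $\eta=\sum_{j}\eta_{j}\lambda^{j}$, to the representations $f=\sum_{j<k}\eta_{j}CA^{j}$.
\label{lem:M}
\end{lemma}

\pf The lower right $2\times2$ block of $M$ is constant and invertible, and its Schur complement is $\col\{\lambda I-A,C\}$. This gives the FNCR property. With the Kalman decomposition, it also gives the claim on $g(M)$.

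Let $\xi$ and $\eta$ be the first two blocks of $\theta$. The last two block columns of $M$ fix the other blocks as constant linear functions of $(\xi,\eta)$. The remaining equation is $\xi(\lambda I-A)+\eta C=f$. Right division by $\lambda I-A$ shows that it is solvable for $\xi$ exactly when $f=\sum_{j}\eta_{j}CA^{j}$. The solution is unique and $\deg\xi\leq\deg\eta$. For $f=0$, the left minimal indices $\mu_{i}$ therefore satisfy $\sum_{i}\max\{k-\mu_{i},0\}=kM_{\mathbf{y}}-\rank\,\mathcal{O}_{k}$. As there are $M_{\mathbf{y}}$ of them, this is (\ref{eq:ind}). \epf

Two known results on polynomial matrices are needed. Both are deterministic and hold over every field.

\begin{lemma}[\cite{jnsv16,jnv20}]
Let $F$ be an $r\times p$ polynomial matrix, $d\geq1$ an integer and $a$ a list of weights. The module $\{c:\,cF\equiv0\bmod\lambda^{d}\}$ has an $r\times r$ basis $Q$, called its $a$-Popov basis of order $d$, with integers $\delta_{i}\geq0$ such that
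\begin{itemize}
\item the $j$-th column of $Q$ has degree $\delta_{j}$;
\item $\|cQ\|_{a}=\|c\|_{a+\delta}$ for all $c$;
\item $\det Q=\lambda^{\sum_{i}\delta_{i}}$ and $\sum_{i}\delta_{i}\leq pd$.
\end{itemize}
It can be computed at cost $\Ot(r^{\omega-1}(pd+r))$.
\label{lem:popov}
\end{lemma}

\begin{lemma}[\cite{zls12,zl13,lnz17}]
Let $[H\;\,G]$ have at most $r$ rows and $r$ columns. Assume that its row degrees are bounded by positive weights $a_{i}$ with $\sum_{i}a_{i}\leq n$, and that $r\leq n$. An $a$-minimal basis $Z$ of the left kernel of $H$, and the product $ZG$, can be computed at cost $\Ot(nr^{\omega-1})$. So can $g(H)$ when $H$ is of FNCR.
\label{lem:dense}
\end{lemma}

This is the content of Theorems 1.1, 2.1 and 2.5 of \cite{lnz17}, with the degree bounds recalled in the proof of its Proposition 3.3. The matrices are transposed and padded, any added zero row being given the weight zero. The polynomial $g(H)$ is obtained as the determinant of a row basis.

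For a vertex set $S$ of a graph, let $\partial S$ be the set of vertices outside $S$ that have a neighbor in $S$. The following form of nested dissection is standard.

\begin{lemma}
Let a graph with $n$ vertices be given with a tree decomposition whose bags have at most $\tau$ elements. In $\Ot(n\tau)$ steps one can construct a binary tree of vertex sets, with $O(\log n)$ levels and with all vertices at its root, having these properties. Every set has $|\partial S|\leq6\tau$. The leaves are the sets with $|S|\leq\tau$. Every other set is partitioned into its children $S_{1}$, $S_{2}$ and a set $S_{0}$, such that $|S_{0}|\leq\tau$ and no edge joins $S_{1}$ to $S_{2}$.
\label{lem:diss}
\end{lemma}

\pf For any vertex set $X$, some bag separates the other vertices into two mutually nonadjacent sides, each containing at most $2|X|/3$ elements of $X$ \cite{rs86}. Intersect $S$ with this bag and the two sides, taking $X=S$ at even depths and $X=\partial S$ at odd depths. The boundary of a child lies in the bag and in the part of $\partial S$ on its own side. By induction, $|\partial S|\leq5\tau$ at even depths and $|\partial S|\leq6\tau$ at odd depths. The size of $S$ falls by a factor $2/3$ every two levels. Each split uses only the decomposition induced on $S\cup\partial S$, which gives the time bound. \epf

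For a leaf, put $S_{0}=S$ and $S_{1}=S_{2}=\emptyset$.

\section{Minimal Indices of a Sparse Matrix Pencil}

The graph of a pencil $\Psi(\lambda)$ has a vertex for each row and each column, and an edge for each nonzero entry. This section proves the following theorem.

\begin{theorem}
Let $\Psi(\lambda)$ be a pencil over any field, with $n$ rows and columns in total. Assume that a tree decomposition of its graph is given, whose bags have at most $\tau\leq n$ elements. Let $\mu_{1}\leq\mu_{2}\leq\cdots$ be its left minimal indices. Deterministic algorithms compute
\begin{itemize}
\item[(i)] all the $\mu_{i}$, at cost $\Ot((n\tau)^{\omega/2})$;
\item[(ii)] for $0<\varepsilon\leq1$, integers $\hat{\mu}_{i}$ with $\mu_{i}\leq\hat{\mu}_{i}\leq(1+\varepsilon)\mu_{i}$ for every $i$, at cost $\Ot(n\tau^{\omega-1}\varepsilon^{4-2\omega})$;
\item[(iii)] $g(\Psi)$ when $\Psi$ is of FNCR, at cost $\Ot(n\tau^{\omega-1})$.
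\end{itemize}
\label{thm:pencil}
\end{theorem}

The right minimal indices are obtained by transposition.

Fix a dissection as in Lemma \ref{lem:diss}. For one of its sets $S$, let $\Psi_{S}$ be the submatrix formed by the rows in $S\cup\partial S$ and the columns in $S$. It contains every nonzero entry of these columns. Let $\K_{S}$ be its polynomial left kernel. The \emph{boundary value} of $\theta\in\K_{S}$ is the row vector indexed by $\partial S$ whose entry is $\theta_{i}$ for a row $i$, and $\sum_{i\in S}\theta_{i}\Psi_{ij}$ for a column $j$. Its degree is at most $|\theta|$.

\begin{definition}
A \emph{table} for $\K_{S}$ with distortion $\kappa\geq1$ is a list of positive integer weights $a_{i}$ and polynomial rows $G_{i}$ with the following property. The $G_{i}$ are the boundary values of the rows of some basis matrix $V$ of $\K_{S}$, and for all $c$,
\begin{equation}
|cV|\leq\|c\|_{a}\leq\kappa\,|cV|
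\label{eq:dist}
\end{equation}
\end{definition}

The basis $V$ is not stored. Note that (\ref{eq:dist}) implies $\deg G_{i}\leq a_{i}$.

\begin{lemma}
Sort the weights of such a table and the left minimal indices $\nu_{i}$ of $\Psi_{S}$ increasingly. Then $\nu_{i}+1\leq a_{i}\leq\kappa(\nu_{i}+1)$. In particular, $\sum_{i}a_{i}\leq\kappa|S\cup\partial S|$.
\label{lem:weights}
\end{lemma}

\pf The set $\{\theta\in\K_{S}:|\theta|\leq d\}$ has rank $\#\{i:\nu_{i}+1\leq d\}$ over $\mathbb{F}(\lambda)$. The set $\{cV:\|c\|_{a}\leq d\}$ has rank $\#\{i:a_{i}\leq d\}$. Thus (\ref{eq:dist}) gives, for every $d$,
\begin{displaymath}
\#\{i:a_{i}\leq d\}\leq\#\{i:\nu_{i}+1\leq d\}\leq\#\{i:a_{i}\leq\kappa d\}
\end{displaymath}
This is the first claim. The second follows from the KCF of $\Psi_{S}$. \epf

Tables are combined as follows. Let $\K^{+}$ be the direct sum of $\K_{S_{1}}$, $\K_{S_{2}}$ and the free module with one coordinate $\theta_{i}$ for each row $i\in S_{0}\cup\partial S$. The boundaries of both children lie in $S_{0}\cup\partial S$. Therefore $\K_{S}$ is identified, with no change of degrees, with the submodule of $\K^{+}$ defined by two groups of equations.
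\begin{itemize}
\item Each boundary row coordinate of a child equals the coordinate of the same row in the third summand.
\item For each column $j\in S_{0}$, the boundary entries of the children at $j$ and $\sum_{i\in S_{0}\cup\partial S}\theta_{i}\Psi_{ij}$ add up to zero. A missing boundary entry counts as zero.
\end{itemize}
The boundary value for $S$ is formed similarly. At a row it is the coordinate in the third summand. At a column $j$ it is the sum of the children's entries and $\sum_{i\in S_{0}}\theta_{i}\Psi_{ij}$.

Take as a basis of $\K^{+}$ the two bases behind the children's tables, together with the unit vectors of the third summand, each of weight one. This basis satisfies (\ref{eq:dist}) with the larger of the two distortions. Evaluating the equations and the boundary value on it gives matrices $H$ and $G$, respectively. They are read off from the two tables and $\Psi$, they have $O(\tau)$ columns, and their row degrees are bounded by the weights. If $Z$ is an $a$-minimal basis of the left kernel of $H$, then the weights $\|Z_{i}\|_{a}$ and the rows of $ZG$ form a table for $\K_{S}$ with no additional distortion. Zero rows of $[H\;\,G]$ pass to this table unchanged and need no computation.

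The number of nonzero rows can be much larger than $\tau$, which makes Lemma \ref{lem:dense} too expensive. The next two lemmas avoid forming $Z$. They are proved in Appendix A.

\begin{lemma}
Let $w\leq r\leq n$. Let $X$ have at most $r$ rows and $w$ columns, with $\deg X_{i}\leq a_{i}$ for positive weights of sum $O(n)$. Let $Q$ be an $a$-Popov basis with $\sum_{i}\delta_{i}=O(wn/r)$. Then $QX$ can be computed at cost $\Ot(nwr^{\omega-2}+r^{\omega})$.
\label{lem:prod}
\end{lemma}

\begin{lemma}
Let $w\leq r\leq n$. Let $[H\;\,G]$ have at most $r$ rows and $w$ columns, with row degrees bounded by positive weights $a_{i}$ of sum at most $n$. For some $a$-minimal basis $Z$ of the left kernel of $H$, the numbers $\|Z_{i}\|_{a}$ and the product $ZG$ can be computed at cost $\Ot(nwr^{\omega-2}+r^{\omega})$.
\label{lem:ker}
\end{lemma}

It remains to keep the number $r$ of nonzero rows small. The first way of doing so introduces no distortion.

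\begin{lemma}
Let a table have $r$ nonzero rows and at most $w$ columns, and let $d\geq 1$ be an integer. At cost $\Ot(r^{\omega})$, all but at most $w(d+1)$ of the rows of weight at most $d$ can be made zero, with no change in the weights, the distortion or the other rows.
\label{lem:prune}
\end{lemma}

\pf These rows lie in an $\mathbb{F}$-space of dimension $w(d+1)$. If more than $w(d+1)$ of them are nonzero, sort them by weight and find, by fast Gaussian elimination \cite{kg85}, those that are constant combinations of earlier ones. Subtract these combinations in the basis $V$. This change of basis and its inverse add to a basis vector only constant multiples of vectors of no larger weight. Hence $\|\cdot\|_{a}$ is preserved. \epf

The second way leaves a number of rows that depends only on the relative accuracy. Any unimodular matrix that produces a row basis of $G$ leaves at most $w$ nonzero rows, but it may change degrees greatly. The point of the next lemma is that both the transformation and its inverse have a small degree.

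\begin{lemma}
Let $G$ be an $r\times w$ matrix of degree at most $d$, with $w\leq r$, and let $h$ be an integer with $1\leq h\leq d$. There are a unimodular matrix $U$ and integers $\delta_{i}\geq0$ such that $UG$ has fewer than $2w(\lfloor d/h\rfloor+1)$ nonzero rows, and for all $c\neq0$,
\begin{equation}
\deg(cU)\leq\|c\|_{\delta}<\deg(cU)+2h
\label{eq:U}
\end{equation}
$U$, $\delta$ and $UG$ can be computed at cost $\Ot(wdr^{\omega-1}+r^{\omega})$.
\label{lem:compress}
\end{lemma}

\pf Reverse $G$ and cut it into pieces,
\begin{displaymath}
\hat{G}=\lambda^{d}G(1/\lambda)=\sum_{k=0}^{\lfloor d/h\rfloor}\lambda^{kh}F^{[k]},\qquad\deg F^{[k]}<h
\end{displaymath}
The matrix $F=[F^{[0]}\;F^{[1]}\;\cdots]$ has $p=w(\lfloor d/h\rfloor+1)$ columns. Let $Q$ be its Popov basis of order $2h-1$ for equal weights, and let $\delta$ be as in Lemma \ref{lem:popov}. Then $\deg Q_{i}=\delta_{i}$. Define
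\begin{displaymath}
U(\lambda)=\diag\{\lambda^{\delta_{i}}\}\,Q(1/\lambda)
\end{displaymath}
This is a polynomial matrix with $\deg U_{i}\leq\delta_{i}$, which gives the first inequality in (\ref{eq:U}). Moreover $\det U=1$.

The rows of $\lambda^{2h-1}I$ belong to the module generated by $Q$. Hence $\lambda^{2h-1}I=YQ$ for a polynomial matrix $Y$, and the second property in Lemma \ref{lem:popov} gives $\deg Y_{ij}+\delta_{j}\leq2h-1$. Consequently
\begin{displaymath}
(U^{-1})_{ij}=\lambda^{2h-1-\delta_{j}}\,Y_{ij}(1/\lambda)
\end{displaymath}
is a polynomial of degree at most $2h-1-\delta_{j}$. Applying this to $c=(cU)U^{-1}$ gives the second inequality in (\ref{eq:U}).

If $\delta_{i}<h$, then $Q_{i}F$ has degree at most $2h-2$ and is divisible by $\lambda^{2h-1}$. It is therefore zero, and so is $Q_{i}\hat{G}$. Since $\sum_{i}\delta_{i}<2ph$, fewer than $2p$ rows have $\delta_{i}\geq h$. The bound on the nonzero rows now follows from
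\begin{displaymath}
UG=\diag\{\lambda^{d+\delta_{i}}\}\,(Q\hat{G})(1/\lambda)
\end{displaymath}
Finally, $ph=O(wd)$. The cost follows from Lemma \ref{lem:popov}, and from Lemma \ref{lem:prod} with all weights equal to $d$ and $n=rd$. \epf

\noindent\textbf{Proof of Theorem \ref{thm:pencil}:} Let $\Delta=O(\log n)$ be the number of levels of the dissection, and put $\ell=\lceil12\Delta/\varepsilon\rceil$. For a large enough absolute integer constant $\gamma$, the number $w=\gamma\tau$ bounds the number of columns of $[H\;\,G]$ at every set $S$. By Lemma \ref{lem:weights}, $n_{S}=\gamma(|S|+\tau)$ bounds the sum of the weights at $S$, as long as the distortions are at most two. The sets on one level are disjoint, and a set that is not a leaf has more than $\tau$ elements. Thus
\begin{equation}
\sum\nolimits_{S}n_{S}=O(n\log n)
\label{eq:sum}
\end{equation}
The sets are processed from the leaves to the root. Steps 1) and 2) below are used for (i), and all three steps for (ii).
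\begin{enumerate}
\item Form $[H\;\,G]$ and apply Lemma \ref{lem:ker} to its nonzero rows. This gives a table for $\K_{S}$.
\item Apply Lemma \ref{lem:prune} with $d=\lceil\sqrt{n_{S}/w}\,\rceil$.
\item Apply Lemma \ref{lem:prune} with $d=\ell$. For a nonzero row of weight $a_{i}>\ell$, let $h\in\{1,2,4,\ldots\}$ satisfy $h\ell<a_{i}\leq2h\ell$, and let $d$ be $a_{i}$ rounded up to a multiple of $h$. Rows with the same $d$, and hence the same $h$, form a class. Apply Lemma \ref{lem:compress} to each class with more than $6w\ell$ rows. Replace its rows $G$ by $UG$, and its weights by $d+\delta_{i}$.
\end{enumerate}

\emph{Accuracy.} Steps 1) and 2) add no distortion. In case (i), the weights at the root are therefore exactly $\mu_{i}+1$.

In Step 3), the basis vectors of a class are multiplied by $U$. If $c\neq0$ is the new coordinate vector on this class, the old one is $cU$. The old weights lie in $(d-h,d]$, so
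\begin{displaymath}
d-h+\deg(cU)<\|cU\|_{a}\leq d+\deg(cU)
\end{displaymath}
The new value is $d+\|c\|_{\delta}$. By (\ref{eq:U}), it exceeds the old value by an amount in $[0,3h)$. The old value is larger than $h\ell$. Taking the maximum over the classes and the unchanged rows, the first inequality in (\ref{eq:dist}) is preserved and $\kappa$ is multiplied by at most $1+3/\ell$. All distortions are hence at most
\begin{displaymath}
(1+3/\ell)^{\Delta}\leq e^{\varepsilon/4}\leq1+\varepsilon/2
\end{displaymath}
Let $\hat{\mu}_{i}=a_{i}-1$ for the sorted weights at the root. Lemma \ref{lem:weights} gives $\mu_{i}\leq\hat{\mu}_{i}\leq\mu_{i}+\varepsilon(\mu_{i}+1)/2$. This implies the bound in (ii) if $\mu_{i}\geq1$, and forces $\hat{\mu}_{i}=0$ if $\mu_{i}=0$.

\emph{Cost.} After Step 2), at most $w(d+1)+n_{S}/d=O(\sqrt{n_{S}w})$ rows are nonzero. Step 3) does not increase this number. It has $O(\ell\log n)$ classes, and leaves at most $6w\ell$ nonzero rows in each, because $d\leq2h\ell$.

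Let $r$ be the larger of $w$ and the number of nonzero rows entering Step 1). These rows come from the two children and from $O(w)$ unit vectors. Therefore $r=O(\sqrt{n_{S}w})$ in both cases, and also $r=O(w\ell^{2}\log n)$ in case (ii). The first bound gives $r^{\omega}=O(n_{S}wr^{\omega-2})$. In Step 3), a class of $\rho$ rows costs $\Ot(w(\rho d)\rho^{\omega-2}+\rho^{\omega})$. The numbers $\rho$ add up to at most $r$, and the numbers $\rho d$ to at most $2n_{S}$. The total cost at $S$ is thus
\begin{displaymath}
\Ot(n_{S}\,w\,r^{\omega-2})
\end{displaymath}
This is $\Ot((n_{S}\tau)^{\omega/2})$ in case (i) and $\Ot(n_{S}\tau^{\omega-1}\varepsilon^{4-2\omega})$ in case (ii). Summing with (\ref{eq:sum}), and using $\omega/2\geq1$, proves (i) and (ii). Part (iii) is proved in Appendix B. \epf

\section{Observability and Controllability Indices of an NDS}

The results for an NDS now follow directly.

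\begin{theorem}
Under A1)--A3), deterministic algorithms compute
\begin{itemize}
\item[(i)] all the observability indices $\mu_{i}$ of $\mathbf{\Sigma}$, and hence $\rank\,\mathcal{O}_{k}$ for every $k$, at cost $\Ot(m^{\omega}(N\beta)^{\omega/2})$;
\item[(ii)] for $0<\varepsilon\leq1$, integers $\hat{\mu}_{i}$ with $\mu_{i}\leq\hat{\mu}_{i}\leq(1+\varepsilon)\mu_{i}$ for every $i$, at cost $\Ot(Nm^{\omega}\beta^{\omega-1}\varepsilon^{4-2\omega})$;
\item[(iii)] the characteristic polynomial of the unobservable part, which is $1$ exactly when $\mathbf{\Sigma}$ is observable, at cost $\Ot(Nm^{\omega}\beta^{\omega-1})$.
\end{itemize}
The same statements hold for controllability.
\label{thm:nds}
\end{theorem}

\pf Each subsystem owns at most $m$ rows and $m$ columns of $M(\lambda)$. A nonzero entry joins a row and a column of the same subsystem or of two adjacent ones. Replace each subsystem in each bag by its rows and columns. This gives a tree decomposition of the graph of $M$ with $n\leq2mN$ and $\tau\leq2m\beta$. Apply Theorem \ref{thm:pencil} and Lemma \ref{lem:M}. For controllability, transpose the matrices in (\ref{eq:sub}) and (\ref{eq:scm}), which preserves A1)--A3). \epf

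\begin{remark}
Let $m$ and $\varepsilon$ be fixed. For bounded $\beta$, part (i) costs $O(N^{1.19})$ and the other parts cost $\Ot(N)$. For a planar topology, the costs are $O(N^{1.79})$ and $O(N^{1.69})$. With the bound $\omega_{*}\leq9/4$ announced in \cite{openai26}, these three exponents become $9/8$, $27/16$ and $13/8$, up to $o(1)$. Note also that part (ii) returns every index smaller than $1/\varepsilon$ exactly.
\end{remark}

\begin{remark}
Part (iii) answers the question of \cite[Remark 4]{zz} for topologies of small treewidth, whether or not the subsystem pencils are of FNCR. Without a restriction on the topology, verification contains the singularity test for a general sparse matrix. Indeed, scalar subsystems $x^{+}=v$, $z=x$, $y=v$ give $A=C=\Phi$, and this pair is observable exactly when $\Phi$ is invertible.
\end{remark}

\begin{remark}
For rational data of at most $b$ bits, coefficient growth can be avoided by randomization. The indices are determined by the ranks of the maps $\theta\mapsto\theta M$ on $\{|\theta|\leq k\}$, $k\leq n$. These ranks and A1) survive reduction modulo any prime that divides neither a denominator of the data nor one of $n+1$ nonzero minors. All these numbers have a bit length polynomial in $n$ and $b$, so only polynomially many primes are excluded. The indices, their approximations and the verdict on observability can thus be computed modulo a random prime of $O(\log(nb))$ bits, with error probability at most $1/n$.
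\end{remark}

\section{Extensions to Minimum Time Estimation/Control}

The largest index describes the worst direction in the state space. A particular quantity may be available much sooner. Let $\mathbf{\Sigma}$ be a discrete time NDS and $f$ a nonzero row vector. Define $\mu(f)$ as the least $k$ for which there is a representation
\begin{equation}
f=\sum\nolimits_{j<k}\eta_{j}CA^{j}
\label{eq:f}
\end{equation}
and put $\mu(f)=\infty$ if there is none. With zero input, (\ref{eq:f}) says that $fx(0)=\sum_{j<k}\eta_{j}y(j)$. For the transposed NDS, $\mu(f)$ is the minimum time for moving the state of $\mathbf{\Sigma}$ from the origin to $f^{T}$, and $u(k-1-j)=\eta_{j}^{T}$ is an input that does so in $k$ steps.

Inequality (\ref{eq:dist}) holds for every vector of the kernel, and not only for a basis. This leads to the next theorem, whose proof is deferred to Appendix C.

\begin{theorem}
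Under A1)--A3), $\mu(f)$ can be computed within the cost of Theorem \ref{thm:nds}(i). Within the cost of Theorem \ref{thm:nds}(ii), one can decide whether $\mu(f)$ is finite and, if so, find an integer $k$ with $\mu(f)\leq k\leq(1+\varepsilon)\mu(f)$. Coefficients satisfying (\ref{eq:f}) for this $k$ can then be found at the additional cost $\Ot(kM_{\mathbf{y}}m^{2}\beta^{2}\varepsilon^{-4})$. The same holds for minimum time control, with $M_{\mathbf{u}}$ in place of $M_{\mathbf{y}}$.
\label{thm:time}
\end{theorem}

For fixed $m$, $\beta$ and $\varepsilon$, a nearly time optimal input is thus found at a cost nearly linear in the size of the NDS plus the size of the input sequence.

\section{An Artificial NDS and a Lower Bound}

This section shows that the exponent in Theorem \ref{thm:nds}(i) cannot be improved. The model of computation is the algebraic computation tree over the reals. It allows real constants, the four arithmetic operations and branching on signs, and its cost is its depth. Coin tosses may be allowed too, with an error probability below $1/2$ on every input.

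The following known result is used. Andrews \cite{andrews22} proved that a circuit computing a nonzero polynomial multiple of the $k\times k$ determinant has size at least a constant times the border rank of $\lfloor k/4\rfloor\times\lfloor k/4\rfloor$ matrix multiplication. By Bini's theorem \cite{bini80}, this border rank is at least $\lfloor k/4\rfloor^{\omega_{*}}$.

\begin{theorem}
Let $m\geq6$ and $N\geq4$. Consider the well-posed and observable chains of at most $N$ subsystems that satisfy A2). Any algebraic computation tree that finds their largest observability index has cost $\Omega((m^{2}N)^{\omega_{*}/2})$. The complexity of this problem is therefore $(m^{2}N)^{\omega_{*}/2+o(1)}$.
\label{thm:lower}
\end{theorem}

\pf Put $w=\lfloor m/6\rfloor$, $d=\lfloor\sqrt{N}\rfloor-1$ and $k=wd$. Partition a real $k\times k$ matrix $W$ into $w\times w$ blocks $W_{pq}$. A discrete time NDS is built from subsystems with $w$ states each. It has three parts. The first is a source,
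\begin{displaymath}
s_{q}(t+1)=s_{q+1}(t)\quad(1\leq q<d),\qquad s_{d}(t+1)=0
\end{displaymath}
The second consists of $d$ filters. For $1\leq p,q\leq d$, with $x_{p,0}=0$,
\begin{displaymath}
x_{p,q}(t+1)=x_{p,q-1}(t)+W_{pq}s_{1}(t),\qquad y_{p}=x_{p,d}
\end{displaymath}
The third is a delay line. For $1\leq q\leq d+1$, with $x_{0,0}=s_{1}$,
\begin{displaymath}
x_{0,q}(t+1)=x_{0,q-1}(t),\qquad y_{0}=x_{0,d+1}
\end{displaymath}
Place these $(d+1)^{2}$ subsystems on a line, first $s_{d},\ldots,s_{1}$ and then the $x_{p,q}$ in lexicographic order. Each sends its state to its successor, and each $x_{p,q}$ also passes $s_{1}$ on through its direct feedthrough. The dimensions in a subsystem add up to at most $6w$. All signals travel in one direction, so the chain is well-posed.

For $0\leq j<d$ we have $s_{1}(j)=s_{j+1}(0)$ and $y_{0}(d+1+j)=s_{j+1}(0)$. For $0\leq t\leq d$ and $p\geq1$,
\begin{align*}
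y_{0}(t)&=x_{0,d+1-t}(0)\\
y_{p}(t)&=x_{p,d-t}(0)+\sum\nolimits_{q=1}^{t}W_{p,d-t+q}\,s_{q}(0)
\end{align*}
Thus $y_{0}$ determines the initial states of the delay line and the source, after which the $y_{p}$ determine those of the filters. The NDS is observable for every $W$.

Now use only the samples $t=0,\ldots,d$. They vanish exactly when three conditions hold. The delay line starts at zero, the initial filter states take the values fixed by $y_{p}(t)=0$ for $t<d$, and $W\col\{s_{q}(0)|_{q=1}^{d}\}=0$. The kernels of $\mathcal{O}_{d+1}$ and $W$ therefore have the same dimension. In particular, the largest observability index is at most $d+1$ if and only if $\det W\neq0$.

A tree of depth $T$ for the index hence decides whether $W$ is singular. Write each quantity computed in it as a quotient of two polynomials in the entries of $W$, each having a division free circuit of size $O(T)$. There are finitely many of these polynomials. Suppose that none of the nonzero ones is divisible by $\det W$. The determinant is irreducible and its real zeros are Zariski dense among its complex zeros. So there is a real singular $W_{0}$ at which none of the nonzero polynomials vanishes. Every test in the tree then has the same outcome at $W_{0}$ and at all sufficiently close invertible matrices, which is a contradiction.

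Some nonzero multiple of $\det W$ thus has a circuit of size $O(T)$. The quoted results give $T=\Omega(k^{\omega_{*}})$, and $k=\Theta(m\sqrt{N})$. The matching upper bound is Theorem \ref{thm:nds}(i) with $\beta=2$. \epf

\begin{remark}
The pencil of this chain has $n=\Theta(mN)$ and $\tau=O(m)$. The exponent in Theorem \ref{thm:pencil}(i) is therefore optimal over the reals as well. The construction asks one to tell $d+1$ from a larger value, which may take a relative accuracy of order $N^{-1/2}$. This is why it does not obstruct Theorem \ref{thm:nds}(ii).
\end{remark}

\section{Concluding Remarks}

For a well-posed NDS with bounded treewidth and bounded subsystem dimensions, observability/controllability can be decided at a nearly linear cost. At such a cost, every index and the minimum time for a prescribed target can also be approximated to any fixed relative accuracy. The exact indices have the complexity $N^{\omega_{*}/2+o(1)}$ in the algebraic model, once subsystems of dimension six are allowed. No rank condition on the subsystems is needed.

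Several issues are not settled here. The dependence on $\varepsilon$ is not claimed to be optimal, and the bounds for planar topologies are not matched by a lower bound. In addition, the results concern exact ranks. They say nothing about floating point stability, estimation noise or control energy.

\appendices

\section{Proofs of Lemmas \ref{lem:prod} and \ref{lem:ker}}

\subsection{Lemma \ref{lem:prod}}

Put $b=a+\delta$. Then $\sum_{i}b_{i}=O(n)$, and the first two properties in Lemma \ref{lem:popov} give
\begin{equation}
\deg Q_{ij}+a_{j}\leq\min\{b_{i},b_{j}\}
\label{eq:minb}
\end{equation}
Let $e_{0}=\lceil n/r\rceil$. The level of an index $i$ is the least $e\in\{e_{0},2e_{0},4e_{0},\ldots\}$ with $b_{i}\leq e$. There are $O(\log n)$ levels, and $O(n/e)$ indices have level $e$. Partition the rows and columns of $Q$ by level. It suffices to multiply one block by the corresponding rows of $X$.

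Let $e$ be the smaller of the two levels of this block. Both its dimensions are at most some integer $q=\Theta(n/e)$, and $q=O(r)$. Discard its zero columns. By (\ref{eq:minb}), its entries and the remaining rows of $X$ have degree at most $e$. If $q\leq w$, direct multiplication costs $\Ot((w/q)q^{\omega}e)=\Ot(nwq^{\omega-2})$.

If $q>w$, let $h=\lceil we/q\rceil$. Write the $j$-th column of the block as $\sum_{k}\lambda^{kh}\pi_{jk}$ with $\deg\pi_{jk}<h$. Since $\sum_{j}\delta_{j}=O(we)$, only $q+O(we/h)=O(q)$ of the $\pi_{jk}$ are nonzero. The required product is
\begin{displaymath}
\sum\nolimits_{j,k}\pi_{jk}\,(\lambda^{kh}X_{j})
\end{displaymath}
For $\pi_{jk}\neq0$, inequality (\ref{eq:minb}) shows that $\lambda^{kh}X_{j}$ has degree at most $e$. Cut each of the $w$ entries of these rows into pieces of degree less than $h$. This gives at most $w(e/h+1)\leq2q$ columns. What remains is one product of matrices with dimensions $O(q)$ and degrees less than $h$. Its cost is $\Ot(q^{\omega}h)=\Ot(nwq^{\omega-2}+q^{\omega})$, and reassembling the pieces costs $O(q^{2}h)$. \epf

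\subsection{Lemma \ref{lem:ker}}

The algorithm maintains a triple $(H,G,a)$ and an integer $e$, initially zero, such that
\begin{equation}
\deg H_{i}\leq a_{i}-e,\quad\deg G_{i}\leq a_{i},\quad\sum\nolimits_{i}a_{i}\leq n+we
\label{eq:inv}
\end{equation}
A round of order $d$ computes the $a$-Popov basis $Q$ of $H$ of order $d$, and makes the replacement
\begin{displaymath}
(H,\,G,\,a,\,e)\;\leftarrow\;(\lambda^{-d}QH,\;QG,\;a+\delta,\;e+d)
\end{displaymath}
Lemma \ref{lem:popov} shows that (\ref{eq:inv}) is preserved. The left kernel of the old $H$ lies in the module generated by $Q$. Hence $c\mapsto cQ$ maps the new kernel bijectively onto the old one, preserving weighted degrees and products with $G$. An answer for the new triple is therefore an answer for the old one.

After each round, every row with $H_{i}=0$ is sent to the output as $(a_{i},G_{i})$ and removed. This is correct, because the corresponding unit vectors and a minimal kernel basis for the other rows together form a minimal kernel basis. A remaining row has $a_{i}\geq e$, so at most $n/e+w$ rows remain.

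The first round has order $\lceil n/r\rceil$. While $e<n/w$, a further round of order $d=e$ is made. Throughout, $e\leq2n/w$ and so $\sum_{i}a_{i}\leq3n$. A round of order $d$ starts with at most $r'=\min\{r,\lfloor2n/d\rfloor\}$ rows, and $w\leq r'$ and $wd\leq2wn/r'$. By Lemma \ref{lem:popov}, and Lemma \ref{lem:prod} with $r'$ in place of $r$, its cost is $\Ot(nwr^{\omega-2}+r^{\omega})$. There are $O(\log n)$ rounds. At the end at most $2w$ rows remain, and Lemma \ref{lem:dense} completes the computation at cost $\Ot(nw^{\omega-1})$. \epf

\section{Proof of Theorem \ref{thm:pencil}(iii)}

Let $[P\;\,R]$ be a polynomial matrix of FNCR, and $V$ any basis of the left kernel of $P$. Then $V$ forms the last rows of a unimodular matrix. This matrix transforms $[P\;\,R]$ into
\begin{displaymath}
\begin{bmatrix}P_{0}&*\\0&VR\end{bmatrix}
\end{displaymath}
with $P_{0}$ square and nonsingular. A nonzero maximal minor must use all the rows of $P_{0}$. As $g$ is invariant under unimodular transformations, $VR$ is of FNCR and
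\begin{equation}
g([P\;\,R])=g(P)\,g(VR)
\label{eq:g}
\end{equation}

When $\Psi$ is of FNCR, so is every $\Psi_{S}$. At a set $S$, let $P$ be $\diag\{\Psi_{S_{1}},\Psi_{S_{2}}\}$ followed by a zero row for each row in $S_{0}\cup\partial S$. Its left kernel is $\K^{+}$. Let the columns of $R$ be the two groups of equations in Section III, so that $VR$ is the matrix $H=H_{S}$ formed at $S$.

In $[P\;\,R]$, add each boundary row of a child to the corresponding row of the third summand. Each column in the first group of equations becomes a unit vector up to sign, and can be used to clear the rest of that boundary row. The result is $\diag\{I,\Psi_{S}\}$ up to signs and permutations. Thus $[P\;\,R]$ is of FNCR, and (\ref{eq:g}) gives $g(\Psi_{S})=g(\Psi_{S_{1}})g(\Psi_{S_{2}})g(H_{S})$. By induction,
\begin{displaymath}
g(\Psi)=\prod\nolimits_{S}g(H_{S})
\end{displaymath}

This identity holds for any choice of bases, regardless of distortion. Run the algorithm of part (ii) with $\varepsilon=1$. Each $H_{S}$ then has $\Ot(\tau)$ nonzero rows, and Lemma \ref{lem:dense} gives $g(H_{S})$ at cost $\Ot(n_{S}\tau^{\omega-1})$. The product has degree at most $n$ and is formed at cost $\Ot(n)$. Equation (\ref{eq:sum}) completes the proof. \epf

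\section{Proof of Theorem \ref{thm:time}}

Append the row $[-f\;\,0\;\,0]$ to $M(\lambda)$ and keep the dissection of $M$. The new row belongs to none of its sets, and enlarges each boundary by at most one. The proof of Theorem \ref{thm:pencil} therefore applies unchanged. At the root, the boundary value is the single coordinate of the new row. By Lemma \ref{lem:M}, $\mu(f)$ is the least $|\theta|$ among kernel vectors with boundary value $1$.

Let $(a,G)$ be the table at the root, in which $G$ is a column. Define
\begin{displaymath}
k=\min\{\|c\|_{a}:\;cG=1\}
\end{displaymath}
Zero rows of $G$ can be omitted here. By (\ref{eq:dist}), $\mu(f)\leq k\leq\kappa\mu(f)$, with $\kappa=1$ in the exact algorithm and $\kappa\leq1+\varepsilon/2$ in the approximate one. By the Cayley--Hamilton theorem, either $k\leq2n$ or $k=\infty$.

To test whether $k\leq T$, apply Lemma \ref{lem:ker} to
\begin{displaymath}
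\begin{bmatrix}G&0\\-1&1\end{bmatrix}
\end{displaymath}
with the first column as $H$ and with weight $T$ on the last row. A kernel vector of weighted degree at most $T$ has a constant last entry. It is also a combination of the minimal basis vectors of weighted degree at most $T$. Hence $k\leq T$ exactly when one of these basis vectors has a nonzero last entry, which is visible in the output of Lemma \ref{lem:ker}. Bisection finds $k$ with $O(\log n)$ tests, each within the cost allowed for the root.

To find the coefficients, store the matrices $Q$ and the final kernel bases from every use of Lemma \ref{lem:ker}, and the matrices $U$ from Step 3). The test with $T=k$ gives, through its stored factors, a vector $c$ supported on the nonzero rows, with $cG=1$ and $\|c\|_{a}=k$. Rewrite the kernel vector $\theta=cV$ in the earlier bases, going from the root toward the leaves.

Undoing Step 3) multiplies the coordinates of a class by $U$. Undoing Lemma \ref{lem:prune} changes nothing, since the basis vectors that it modified have zero coordinates. Undoing Step 1) multiplies by the stored factors in reverse order. The result consists of coordinates on the nonzero rows of the children's tables, and of the actual entries $\theta_{i}$ for the rows $i\in S_{0}\cup\partial S$. None of these operations increases the weighted degree, so all of them can be done modulo $\lambda^{k}$.

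One set costs $\Ot(kr^{2})$, with $r=\Ot(m\beta\varepsilon^{-2})$. Only the sets containing one of the $M_{\mathbf{y}}$ rows of the second block of (\ref{eq:M}) must be visited, and there are $O(M_{\mathbf{y}}\log n)$ of them. The entries of $\theta$ at these rows form $\eta(\lambda)$, whose coefficients satisfy (\ref{eq:f}) by Lemma \ref{lem:M}. \epf

\begin{thebibliography}{99}

\bibitem{kailath} T. Kailath, \emph{Linear Systems}. Prentice-Hall, 1980.

\bibitem{zhou15} T. Zhou, ``On the controllability and observability of networked dynamic systems,'' \emph{Automatica}, vol. 52, pp. 63--75, 2015.

\bibitem{zz} T. Zhou and Y. Zhou, ``Affine dependence of network observability/controllability on its subsystem parameters and connections,'' arXiv:1902.04440, 2019.

\bibitem{bv88} T. Beelen and P. Van Dooren, ``An improved algorithm for the computation of Kronecker's canonical form of a singular pencil,'' \emph{Linear Algebra Appl.}, vol. 105, pp. 9--65, 1988.

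\bibitem{kg85} W. Keller-Gehrig, ``Fast algorithms for the characteristic polynomial,'' \emph{Theoret. Comput. Sci.}, vol. 36, pp. 309--317, 1985.

\bibitem{npv24} V. Neiger, C. Pernet and G. Villard, ``Computing Krylov iterates in the time of matrix multiplication,'' in \emph{Proc. ISSAC}, 2024.

\bibitem{lrt79} R. J. Lipton, D. J. Rose and R. E. Tarjan, ``Generalized nested dissection,'' \emph{SIAM J. Numer. Anal.}, vol. 16, pp. 346--358, 1979.

\bibitem{ay13} N. Alon and R. Yuster, ``Matrix sparsification and nested dissection over arbitrary fields,'' \emph{J. ACM}, vol. 60, no. 4, 2013.

\bibitem{fomin18} F. V. Fomin, D. Lokshtanov, M. Pilipczuk, S. Saurabh and M. Wrochna, ``Fully polynomial-time parameterized computations for graphs and matrices of low treewidth,'' \emph{ACM Trans. Algorithms}, vol. 14, no. 3, 2018.

\bibitem{fht25} M. F\"urer, C. Hoppen and V. Trevisan, ``Fast Gaussian elimination for low treewidth matrices,'' in \emph{Proc. ESA}, 2025.

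\bibitem{solomonik25} E. Solomonik, ``Sparse LDL, LU, and inverse butterfly factorization via tree decomposition,'' arXiv:2504.20305, 2025.

\bibitem{furer14} M. F\"urer, ``Efficient computation of the characteristic polynomial of a tree and related tasks,'' \emph{Algorithmica}, vol. 68, pp. 626--642, 2014.

\bibitem{willems07} J. C. Willems, ``The behavioral approach to open and interconnected systems,'' \emph{IEEE Control Syst. Mag.}, vol. 27, no. 6, pp. 46--99, 2007.

\bibitem{jnsv16} C.-P. Jeannerod, V. Neiger, \'E. Schost and G. Villard, ``Fast computation of minimal interpolation bases in Popov form for arbitrary shifts,'' in \emph{Proc. ISSAC}, 2016.

\bibitem{jnv20} C.-P. Jeannerod, V. Neiger and G. Villard, ``Fast computation of approximant bases in canonical form,'' \emph{J. Symbolic Comput.}, vol. 98, pp. 192--224, 2020.

\bibitem{sv05} A. Storjohann and G. Villard, ``Computing the rank and a small nullspace basis of a polynomial matrix,'' in \emph{Proc. ISSAC}, 2005.

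\bibitem{zls12} W. Zhou, G. Labahn and A. Storjohann, ``Computing minimal nullspace bases,'' in \emph{Proc. ISSAC}, 2012.

\bibitem{storjohann06} A. Storjohann, ``Notes on computing minimal approximant bases,'' in \emph{Challenges in Symbolic Computation Software}, Dagstuhl Seminar Proceedings, 2006.

\bibitem{zl14} W. Zhou and G. Labahn, ``Unimodular completion of polynomial matrices,'' in \emph{Proc. ISSAC}, 2014.

\bibitem{andrews22} R. Andrews, ``On matrix multiplication and polynomial identity testing,'' in \emph{Proc. IEEE FOCS}, 2022.

\bibitem{cw90} D. Coppersmith and S. Winograd, ``Matrix multiplication via arithmetic progressions,'' \emph{J. Symbolic Comput.}, vol. 9, pp. 251--280, 1990.

\bibitem{lt79} R. J. Lipton and R. E. Tarjan, ``A separator theorem for planar graphs,'' \emph{SIAM J. Appl. Math.}, vol. 36, pp. 177--189, 1979.

\bibitem{forney75} G. D. Forney, ``Minimal bases of rational vector spaces, with applications to multivariable linear systems,'' \emph{SIAM J. Control}, vol. 13, pp. 493--520, 1975.

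\bibitem{zl13} W. Zhou and G. Labahn, ``Computing column bases of polynomial matrices,'' in \emph{Proc. ISSAC}, 2013.

\bibitem{lnz17} G. Labahn, V. Neiger and W. Zhou, ``Fast, deterministic computation of the Hermite normal form and determinant of a polynomial matrix,'' \emph{J. Complexity}, vol. 42, pp. 44--71, 2017.

\bibitem{rs86} N. Robertson and P. D. Seymour, ``Graph minors. II. Algorithmic aspects of tree-width,'' \emph{J. Algorithms}, vol. 7, pp. 309--322, 1986.

\bibitem{openai26} OpenAI, ``An upper bound of 9/4 for the matrix multiplication exponent,'' preprint, github.com/openai/math, 2026.

\bibitem{bini80} D. Bini, ``Relations between exact and approximate bilinear algorithms. Applications,'' \emph{Calcolo}, vol. 17, pp. 87--97, 1980.

\end{thebibliography}

\end{document}
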